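# An algorithm with optimal approximation exponent for pebble motion on graphs with enough holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *pebble motion on graphs* problem, labeled pebbles must be brought to assigned vertices with as few moves as possible. We consider graphs on $n$ vertices with at least $\kappa c$ holes, where $c$ is the maximum length of a corridor and $\kappa$ is an absolute constant. Let $M$ be the larger of $n$ and the optimal number of moves. We give a polynomial-time algorithm that finds a solution of length $\tilde O(M+(nM)^{2/3})$. On these graphs it is therefore an $\tilde O(n^{1/3})$-approximation whenever the optimum is at least $n$, for any number of pebbles. Unless P = NP, the exponent of this bound cannot be improved at any scale $M\approx n^\alpha$ with $1\le\alpha<2$, even on grid graphs of maximum degree three.

## 1 Introduction

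Pebble motion on graphs (PMG) is the sequential form of multi-agent path finding. Labeled pebbles occupy distinct vertices, a move takes one pebble to an adjacent empty vertex, and every pebble has a target. Kornhauser, Miller and Spirakis [8] showed that every solvable instance has a solution with $O(n^3)$ moves. Finding a shortest solution is NP-hard on grids [7, 12] and on trees [6].

Later work made the bound depend on the structure of the graph. For trees with $k$ pebbles and corridors of length at most $c$, Ardizzoni and coauthors [3] obtain $O(knc+n^2)$ moves. Their CATERPILLAR algorithm carries a group of holes along with a pebble, and they propose to treat general graphs by reduction to trees. Nakamigawa and Sakuma [10] improve the bound for trees to $O(kn+k^2\log k)$ and give structural bounds for general graphs.

These are worst-case bounds, and they do not compare a solution with the optimum of the given instance. Such comparisons are known in special cases. Ratner and Warmuth [12] give a constant-factor approximation for the puzzle on a full square grid. Papadimitriou and coauthors [11] give an $O(\sqrt n)$-approximation on general graphs when only one pebble has a target. We know of no comparable guarantee for general graphs when all pebbles have targets. The aim of this paper is to determine the best possible one, when the number of holes is at least a constant multiple of $c$. Up to that constant, this is the assumption of [3].

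**Statement of contribution.** Let $M=\max\{\mathrm{OPT},n\}$, and suppose that there are at least $\kappa c$ holes.

1. In Section 4 we reduce PMG to a routing problem on a forest. The reduction decides which long corridors are worth crossing, and only slides the contents of the others.
2. In Sections 5 and 6 we solve the routing problem with a traveling group of holes. This gives our main result, Theorem 6.4: a solution of length $\tilde O(M+\min\{nc,(nM)^{2/3}\})$ can be found in polynomial time. The approximation ratio is $\tilde O(n^{1/3})$ if $\mathrm{OPT}\ge n$, and polylogarithmic if $\mathrm{OPT}\ge nc$.
3. In Section 7 we show that the term $(nM)^{2/3}$ is optimal, up to a factor $n^\varepsilon$, over the whole range from $M=n$ to $M=n^2$, unless P = NP.

The exponent comes from a balance. Carrying $\theta$ holes over the whole graph costs $\theta n$ moves, and suffices for all corridors with at most $\theta$ pebbles. An optimal solution can afford about $M/\theta^2$ operations on blocks of $\theta$ pebbles in the remaining corridors. We perform each such operation at cost $\tilde O(M)$. The sum $\theta n+M^2/\theta^2$ is smallest for $\theta\approx(M^2/n)^{1/3}$.

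## 2 Problem Definition

Let $G$ be a connected simple graph with $n$ vertices. In a *configuration*, each vertex holds a labeled pebble or a hole. Let $h$ be the number of holes. A *move* exchanges a pebble with an adjacent hole. A *plan* $\Pi$ is a sequence of moves, $|\Pi|$ is its length, and $\Pi^{-1}$ is its reverse.

**Definition 2.1 (PMG problem).** Given an initial and a target configuration, find a plan that brings every pebble to its target. The minimum length of such a plan is $\mathrm{OPT}$.

### 2.1 Notation

A *junction* is a vertex of degree at least three. A *corridor* is a path whose internal vertices have degree two and whose endpoints do not. The two endpoints may be the same junction. We denote by $c$ the maximum length of a corridor.

Let $C$ be a corridor of length $\ell$. The *pebbles of $C$* are those on its non-junction vertices, and $o$ is their number. We write $\Lambda$ for the length of a shortest cycle containing $C$. If there is no such cycle, we call $C$ a *bridge*.

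An *end* of $C$ is a junction $u$ together with an edge $e_u$ of $C$ incident with it. We name an end by its junction. The pebbles of $C$ have *ranks* $1,\dots,o$, counted from that end. A pebble on $u$ has rank $0$.

The notation $\tilde O$ hides factors polylogarithmic in $n$.

### 2.2 Assumptions

We assume throughout that $G$ has a junction and that
$$h\ge \kappa c, \tag{1}$$
where $\kappa$ is a sufficiently large absolute integer. By [8], every instance is then solvable and $\mathrm{OPT}=O(n^3)$.

We use four known results. Each comes with a polynomial-time algorithm.

- **(A)** [10, Theorem 1]. Let a tree have $N$ vertices and $p$ pebbles. Suppose that every path of cut vertices whose internal vertices have degree two has fewer than $N-p$ vertices. Then any two configurations are joined by a plan of length $O(pN+p^2\log(1+p))$.
- **(B)** [4]. Let the edges of a graph have fixed costs and lengths, and let $q$ pairs of vertices be given. Consider the problem of choosing a subgraph that minimizes its fixed cost plus the sum of the distances, within it, between the pairs. This problem has an $O(\log^4q)$-approximation.
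- **(C)** [5]. Every connected multigraph has a spanning tree in which the endpoints of an edge are at average distance $O(\log^2n\log\log n)$.
- **(D)** [2]. The edges of a bridgeless graph with $m$ edges can be covered by simple cycles of total length at most $5m/3$.

### 2.3 Basic plans

It is convenient to give names to the holes. Exchanging two adjacent holes is free. We use the following plans.

1. **Shift** along a path from a pebble to a hole. Each pebble on the path advances to the position of the next pebble, and the last one advances to the final vertex. The cost is the length of the path. All other holes keep their positions.
2. **Rotate** a cycle that contains a hole. Each pebble advances to the position of the next pebble. The cost is at most the length of the cycle. All holes keep their positions.
3. **Walk** a hole along a path, exchanging it with the content of each successive vertex. Every other content is displaced by at most one step.
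4. **Gather** $D$ marked holes at the root of a tree. Nearest first, each walks towards the root until it is on the root or adjacent to those already placed. Every other content is displaced by at most $D$ steps.
5. **Advance** a cloud. A *cloud* is a set of $D$ marked holes spanned by a tree, with one vertex chosen as its *head*. Let $y$ be a neighbor of the head. If $y$ is outside the cloud, its content is moved through the cloud to the farthest vertex of that tree. Then $y$ becomes the head. The cost is at most $D$. After advancing through $i\le D$ consecutive new vertices, the cloud contains all of them.

To *permute* some pebbles means to rearrange them among their positions and restore everything else. We often use *conjugation*, as in [8]: apply a plan $\Pi$, permute some pebbles, and apply $\Pi^{-1}$. This permutes the same pebbles in the configuration from which $\Pi$ started.

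## 3 Permuting pebbles at a junction

**Proposition 3.1.** Let $u$ be a junction, and let $Z_1,Z_2$ be connected vertex sets with $Z_1\cap Z_2=\{u\}$. Suppose that $Z_2$ contains $p\ge1$ pebbles and that $Z_1$ consists of at least $p+1$ holes. Then the $p$ pebbles can be permuted arbitrarily with $\tilde O(p|Z_2|)$ moves.

*Proof.* Shrink $Z_1$ to $p+1$ vertices, and join breadth-first trees of $Z_1$ and $Z_2$ rooted at $u$. If $u$ has degree two in this tree, add a third neighbor as a leaf.

Let the resulting tree have $N$ vertices and $p'$ pebbles. Both $Z_1$ and $Z_2$ have at least $p+1$ vertices, so every branch at $u$ has at most $N-p'-1$ vertices. A path as in (A) lies in one branch together with $u$, and misses a leaf of that branch. Hence (A) applies. ∎

Pebbles deep inside a corridor can be permuted once those in front of them have been expelled.

**Proposition 3.2.** Let $u$ be an end of a corridor $C$, and let $\delta_i$ be the distance along $C$ from $u$ to the pebble of rank $i$. Let $1\le p\le j\le o$. Suppose that $m\ge p+1$ holes have total distance at most $Y$ from $u$ in $G-e_u$, and that
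$$m+t\ge j+1,$$
where $t\ge0$, and $t=0$ if $C$ is a bridge. Then the pebbles of ranks $j-p+1,\dots,j$ can be permuted arbitrarily with
$$O\Big(Y+t\Lambda+j^2+\sum_{i\le j}\delta_i\Big)+\tilde O(p\,\delta_j)$$
moves. The term $t\Lambda$ is absent if $t=0$.

*Proof.* Decrease first $t$ and then $m$ until $m+t=j+1$. We still have $m\ge p+1$.

To expel the first pebble, walk a hole to $u$ in $G-e_u$ and move that pebble to $u$. Do this $j-p$ times. After each of the first $t$ expulsions, reuse the same hole by walking it around a shortest cycle. This leaves $p+1$ holes, which we walk in $G-e_u$ into a connected set $Z_1$ containing $u$.

Walks in $G-e_u$ towards $u$ move the pebbles of $C$ only towards $u$. They preserve the order of these pebbles and remove none from $C$. They displace each chosen hole by at most $j+1$ steps, which accounts for the term $j^2$.

Now apply Proposition 3.1, with $Z_2$ the part of $C$ from $u$ to the last of the $p$ pebbles, and conclude by conjugation. ∎

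**Definition 3.3.** The *reach* of an end $u$ with budget $B$ is the largest $a\le o$ such that:

- $\delta_1+\dots+\delta_a\le B$;
- for some $m+t=a$, there are $m$ holes whose total distance from $u$ in $G-e_u$, plus $t\Lambda$, is at most $B$. For a bridge we require $t=0$.

The reach can be computed by sorting distances.

**Proposition 3.4.** Suppose that, at some time during a plan of length at most $B$, the net number of pebbles that have left $C$ through $e_u$ is $i\le o$. Then $i$ is at most the reach of $u$ with budget $B$, and the plan makes at least $i^2/2$ moves on the edges of $C$.

*Proof.* Consider the net flow of pebbles up to that time. By conservation, its total value on the edges of $C$ is at least $\delta_1+\dots+\delta_i\ge i^2/2$.

Decompose the flow into directed cycles and directed paths that end at distinct initial holes. Exactly $i$ of these use $e_u$. The cycles have length at least $\Lambda$, and the paths continue from $u$ in $G-e_u$. Their total length is at most $B$. ∎

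## 4 Reduction to a forest

Let $U$ be the set of targets. We first bring the pebbles onto $U$ without regard to labels, by shifts along a minimum-cost matching. This takes at most $\mathrm{OPT}$ moves. It remains to permute the pebbles on $U$, and some plan $\Pi_0$ does this with at most $2\,\mathrm{OPT}$ moves.

Suppose that we know a number $X$ with $2M\le X\le4M$. Set
$$\theta=\min\big\{2c,\ \lceil (X^2/n)^{1/3}\rceil\big\}\ge2 .$$
A corridor is *long* if $o>10\theta$. If a long corridor exists, then $\theta<2c\le 2n$, and therefore
$$\theta^2=O(X),\qquad X^2/\theta^2\le\theta n. \tag{2}$$
From now on, $o$ and the reach refer to the occupied set $U$.

In a long corridor we try to choose a pebble, called the *wall*, that no other pebble needs to overtake. A long corridor is *closed* unless the following procedure *opens* it. Long corridors that end in a leaf remain closed and need no wall.

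*Walls procedure*

1. For each long corridor $C$ with two ends $u,v$, compute their reaches $a_u,a_v$ with budget $X$.
   - If $a_u+a_v<o-10\theta$, call $C$ *locked*. Its wall is the pebble of rank $a_u+5\theta$ from $u$.
   - Otherwise, its wall is a median pebble.

   If the target of the wall lies in $C$, let $s$ be the difference between the ranks of that target and of the wall. If $C$ is not locked, and the target is outside $C$ or $|s|\ell>\theta o$, open $C$ and discard its wall.
2. Route each remaining wall directly to its target $b$. This route contains $|s|$ other pebbles, including the one on $b$. Start their routes by sliding them in the same direction to the first vertex beyond $b$.
3. Complete the routes of all pebbles other than walls by (B), with unit lengths. In locked corridors, delete the two edges at $b$. In the other corridors with a wall, give these edges fixed cost $\theta o$. All other fixed costs are zero. Open every corridor in which an edge at $b$ is bought.
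4. The sum of all routes is a circulation $f$. Decompose it into directed cycles. Walk one hole forth and back along a spanning tree of $G$, and rotate each cycle once while the hole is on it. Call this plan $\Pi_1$, apply it, and set $B=|\Pi_1|+X+n$.
5. A pebble is *misplaced* if it is not on its target now. At each end $u$ of a closed corridor, the *dead end* is the segment from $u$ to the last misplaced pebble before the wall, or to the last misplaced pebble if there is no wall. Its *depth* $d$ is the rank of that pebble, and is $0$ if there is none. The dead end is *admissible* if:
   - $d$ is at most the reach of $u$ with budget $B$;
   - whenever $C$ is a bridge with a wall and the dead end contains a misplaced pebble, possibly on $u$, the component of $G-e_u$ containing $u$ has at least $d+1$ holes.

   Open every corridor with an inadmissible dead end.

Let $H$ be obtained from $G$ by deleting the non-junction vertices of closed corridors that lie outside the dead ends. The components of $H$ are the *regions*. A dead end is *deep* if $d>\theta$.

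**Proposition 4.1.** The Walls procedure has the following properties.

1. $B=\tilde O(X)$. Each wall of a closed corridor is on its target and has at least $4\theta$ pebbles of the corridor on each side.
2. All dead ends are admissible. Every open corridor satisfies $a_u+a_v\ge o-10\theta$.
3. The open corridors and the deep dead ends contain $\tilde O(X/\theta)$ pebbles in total.
4. Each misplaced pebble is in the same region as its target. One can find spanning trees of the regions such that $\sum_eF^0_e=\tilde O(X)$, where $F^0_e$ counts the pebbles whose tree path to their target uses $e$.

*Proof.* Call a corridor *flushed* if the wall chosen in Step 1 leaves it during $\Pi_0$. By Proposition 3.4, the wall of a locked corridor always has at least $5\theta-1$ pebbles on each side. So locked corridors are not flushed.

On the edges of a flushed corridor, $\Pi_0$ makes $\Omega(o^2)$ moves. In an unflushed corridor, its net flow has absolute value $|s|$ on every edge, so it makes at least $|s|\ell$ moves there. Hence the following sums are $O(X)$:

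- the sum of $\theta o$ over the flushed corridors and those opened in Step 1;
- the sum of $|s|\ell$ over the walls kept in Step 1.

*Step 3.* Consider the solution that buys the edges of the flushed corridors. During a visit to an unflushed corridor in $\Pi_0$, a pebble stays on one side of the wall. It therefore enters and leaves by the same end. If its start after sliding, or its target, lies in that corridor, it lies on the corresponding side of $b$. Each visit can thus be replaced by a direct path avoiding $b$. This solution has value $O(X+\sum|s|\ell)=O(X)$. So our routes have total length $\tilde O(X)$, and the fixed costs paid are $\tilde O(X)$.

*Step 4.* The plan $\Pi_1$ restores the occupied set $U$ and has length at most $\|f\|_1+2n$. On a corridor that is still closed, $f$ has value $|s|$ in the direction of the wall's route. At all times, the net flow of $\Pi_1$ on its edges is within one of the interval between $0$ and that value. For a median wall we have $|s|<\theta$, and for a locked one $|s|$ is at most the relevant reach. The wall therefore keeps at least $4\theta$ pebbles on each side and finishes on $b$. This proves (1).

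*Step 5.* The plan $\Pi^*=\Pi_1^{-1}\Pi_0$ solves the remaining instance with at most $B$ moves. Let $C$ be a closed corridor that is unflushed or ends in a leaf. A pebble that never leaves $C$ during $\Pi^*$ keeps its rank relative to the wall or the leaf, so it is not misplaced. The last pebble of a dead end must therefore leave through that end. At that time the net outflow is $d$. Proposition 3.4 gives the first condition of admissibility, and shows that $\Pi^*$ makes $\Omega(d^2)$ moves in $C$.

For the second condition, suppose that the side of $u$ has at most $d$ holes. Whenever the last misplaced pebble of the dead end stands on $u$, that side is full. So this pebble never gets beyond $u$, and returns to its position. This is a contradiction.

Thus Step 5 opens only flushed corridors. No locked corridor is ever opened, which gives (2). Since $\theta d\le d^2$ for deep dead ends, the estimates above give (3).

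Finally, join each pebble to its target by its reversed trajectory in $\Pi_1$, followed by its route. Shortening the visits to closed corridors as before gives paths that avoid all walls, of total length $\tilde O(X)$. Such paths between misplaced positions can be taken in $H$. Apply (C) in each region, to the multigraph formed by these paths and a spanning tree. This proves (4). ∎

From now on, reaches have budget $B$; this preserves (2). We fix a *supply* $(N,t)$ for each end of an open corridor and for each deep dead end. Start with the set $N$ of holes and the number $t$ from Definition 3.3, and replace $t$ by $0$ if $t\le\theta$. Then
$$|N|+t\ge a-\theta,\qquad\text{and}\qquad t>0\ \Rightarrow\ \Lambda\le B/\theta. \tag{3}$$
For a deep dead end of a bridge with a wall, admissibility lets us add a hole if necessary, so that $|N|\ge d+1$. In all cases $|N|\le c+1$, and the holes of $N$ have total distance $O(B)$ from the end.

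## 5 Bringing a cloud to each region

A cloud that enters a region through a corridor pushes the nearest pebbles into that corridor, where the cloud alone cannot reach them. We therefore pull pebbles out of the corridor before the cloud arrives.

Let $G'$ be the union of the trees of the regions and the closed corridors. It has $O(n)$ edges, and a closed corridor is a bridge in $G'$ exactly when it is one in $G$. Obtain a spanning tree $T$ of $G'$ by deleting edges incident with walls.

Split $T$ at a junction $\rho$ into two subtrees $T_1,T_2$ that share only $\rho$, each with at least $h/4$ other holes. To do so, take a centroid split with respect to the holes and move the splitting vertex along its corridor to a junction. By (1), few holes change sides.

*Reserve* $250\theta$ holes in each of $T_1-\rho$ and $T_2-\rho$. We require that every supply, and the non-junction part of every corridor, contains at most $\theta$ reserved holes. If $\theta=2c$, this is automatic. Otherwise $\theta\ge n^{1/3}$, and a uniformly random choice violates each of these $O(n)$ conditions with probability at most $(O(1/\kappa))^\theta$. The method of conditional expectations then gives a valid choice.

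Root $T$ at $\rho$. A region that does not contain $\rho$ lies in one side, and is entered by a closed *parent corridor*. For the regions in $T_2$, gather $D=100\theta$ reserved holes of $T_1$ at $\rho$, and let this cloud tour $T_2$. Every backward step of the tour reverses the corresponding forward step. During the tour we make the excursions of Cases A and B, and undo each one when it is finished. The regions in $T_1$ are treated symmetrically.

**Case A. The parent corridor is a bridge.**

Decompose $T$ into heavy paths, each including the light edge above it. Fix one such path $Q$, and consider the regions of Case A whose parent corridors lie on $Q$. Call these corridors their *entries*, and let $C_1$ be the highest one.

1. Wait until the tour reaches the upper end of $C_1$.
2. In the subtree rooted at the lower end of $C_1$, choose the $3\theta$ holes whose paths leave $Q$ lowest, or all holes if there are fewer. Shift to them, along $T$, from equally many of the highest pebbles of $C_1$.
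3. Advance the cloud along $Q$, and solve each region when the cloud reaches its entry.

Let $v$ be the lower end of an entry, and let $b$ be the number of holes in the subtree of $v$. Exactly $\min\{3\theta,b\}$ shifts reach $v$, and all of them come from the entry.

**Case B. The parent corridor lies on a cycle.**

Apply (D) to the non-bridge edges of $G'$. Assign each region of Case B to a cycle containing its parent corridor. Fix a cycle $Z$. Among the upper ends of the parent corridors of its regions, let $z$ be closest to $\rho$. The path from $\rho$ to $z$ meets none of these regions.

1. Wait until the tour reaches $z$.
2. Rotate $Z$ exactly $3\theta$ times in a fixed direction.
3. Advance the cloud along $Z$ in that direction. The *entry* of an assigned region is the closed corridor through which $Z$ first reaches it. Solve the region when the cloud reaches its entry.

Let $v$ be the end of the entry that lies in the region. The rotations move $3\theta$ pebbles out through $e_v$. Since $Z$ is simple, no pebble reaches $v$ by another edge.

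In both cases, the misplaced pebbles of a region $R$ remain in $R$ or in the adjacent closed corridors, on the near side of the walls. We advance the cloud to the vertex just before the first pebble of the entry. Let $T_R$ be the tree rooted at this vertex that consists of the rest of the entry, the tree of $R$, and the segments of closed corridors needed to reach its misplaced pebbles.

**Case C. The region $R$ contains $\rho$.**

Suppose first that $R$ has $p<300\theta$ pebbles. We can enlarge its tree by a hole, by walking that hole along $T$ until it is adjacent to the tree. Do this until each side has at least $p+2$ vertices. Move all $p$ pebbles into one side minus $\rho$, and apply Proposition 3.1 at $\rho$. This solves $R$ with $\tilde O(\theta n)$ moves.

Otherwise, assume that $T_1$ contains at least $150\theta$ pebbles of $R$.

1. Choose a vertex $r$ of $T_1$ and a set $P$, consisting of $r$ and some of its child subtrees in $T_1$, that contains between $100\theta$ and $200\theta$ pebbles of $R$. If $r$ is not a junction, and at most $10\theta$ pebbles separate it from the next junction towards $\rho$, extend $P$ to that junction and call it $r$. Let $m\le211\theta$ be the number of pebbles in $P\cap R$.
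2. Choose $\lceil m/2\rceil$ reserved holes of $T_1$, and let $m'$ of them lie in $P$. Shift from the $m$ pebbles of $P\cap R$ to the other chosen holes and to $\lfloor m/2\rfloor+m'$ reserved holes of $T_2$.
3. Mark the $m$ new holes and the $m'$ chosen holes in $P$. Walk the latter towards $r$ until they form a connected set of holes with $P\cap R$. Then gather all $D=m+m'$ marked holes at $r$. This last gathering only exchanges the names of holes.

Let $T_R$ be the smallest subtree of $T$ that contains $r$, $R\setminus P$ and the misplaced pebbles of $R$. Root it at $r$. Every closed corridor outside $P$ carries at most $\lceil m/2\rceil+m'\le D-50\theta$ shifts.

We say that $R$ is now *prepared*. By conjugation, it suffices to permute its misplaced pebbles in the present configuration. Let $F_e$ count the pebbles that must cross the edge $e$ of $T_R$ in this permutation.

**Proposition 5.1.** Preparing all regions and undoing the preparations takes $\tilde O(\theta n)$ moves. For a prepared region, the cloud has size $100\theta\le D\le400\theta$ and meets $T_R$ only in its head, which is the root. Moreover:

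1. $F_e\le F_e^0+O(\theta)$, where $F^0_e=0$ outside the tree of $R$.
2. Each corridor contained in $R$ has gained at most $4\theta$ pebbles. Each supply at $R$ has lost at most $4\theta$ holes. Its other holes have moved $O(\theta)$ steps, without crossing the edge of that end unless the corridor meets $P$.
3. The misplaced pebbles have been pushed outwards along closed corridors by at most $D-50\theta$ ranks.
4. In Cases A and B, every misplaced pebble in the entry or on its end $v$ has rank less than $|N|+t$, for the remaining supply at $v$. If that dead end is not deep, there is no such pebble.

*Proof.* The gatherings, the tours and Case C cost $O(\theta n)$. An excursion in Case A costs $O(\theta)$ times the size of the subtree of $Q$, and these sizes add up to $O(n\log n)$. An excursion in Case B costs $O(\theta|Z|)$, and these lengths add up to $O(n)$.

The misplaced pebbles of $R$ have been moved only by $O(\theta)$ shifts or rotations. Each moves at most one pebble across a given edge. This gives (1), and the numbers of shifts and rotations stated above give (3).

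A hole is lost only if it is reserved or is chosen in Step 2 of Case A. Other holes are displaced only by gathering and by the passing cloud. This gives (2).

For (4), consider Case A first. If $b\le3\theta$, the ranks have decreased by $b$. By admissibility, every misplaced pebble of the dead end has then gone beyond $v$. If $b>3\theta$, the ranks are at most $d-3\theta$, while a supply retains at least $d+1-3\theta$ holes. The cloud takes none of these, since it comes from the other side of the bridge.

In Case B, the ranks are at most $d-3\theta$. Only reserved holes are lost, so (3) of Section 4 gives $|N|+t\ge d-2\theta$. In either case, if $d\le\theta$ then no misplaced pebble remains in the entry or on $v$. ∎

## 6 Pebble motion in a prepared region

A *lane* is a maximal downward path of $T_R$ with no junction among its internal vertices. It is *heavy* if it lies in an open corridor or overlaps a deep dead end of $R$, and *light* otherwise. A *stretch* is a part of a corridor containing $O(\theta)$ pebbles.

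### 6.1 Batches and windows

The *span* of a set of non-root vertices is the smallest subtree containing them and their parents. A *batch* is a set of disjoint transpositions involving at most $\theta$ positions. Its span is the span of those positions. We obtain batches by recursive bisection, a method used for permutation routing on trees in [1].

**Proposition 6.1.** The required permutation is a product of $O(\log n)$ *levels*, each consisting of $O(1+|T_R|/\theta)$ disjoint batches. Let $S$ be a stretch in a lane and let $e$ be an edge of $S$. In each level, $O(1+F_e/\theta)$ spans share an edge with $S$.

*Proof.* A *piece* is a subtree with a set of positions whose pebbles have their targets in that set. We start from $T_R$ and the misplaced positions.

In one level, split every piece with at least two positions into two subtrees that share one vertex. Assign at most two thirds of the positions to each. List in preorder the pebbles of the first part that belong in the second, and do the same for the second part. Exchange the $i$-th pebbles of the two lists, for all $i$. After $O(\log n)$ levels, all pebbles are on their targets.

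These exchanges never increase $F_e$. To see this, let $e$ lie in the piece, and consider the side of $e$ away from the splitting vertex. Every pebble removed from this side had its target outside it. So the number of pebbles on this side with targets outside it, which is $F_e/2$, does not grow. The same observation shows that at most $F_e$ transpositions of a level cross $e$.

Order the pieces of a level by the preorder of one of their edges. Concatenate their lists of transpositions, and cut the result into batches of $\lfloor\theta/2\rfloor$ transpositions.

The non-top vertices of $S$ form a preorder interval, and so do the vertices strictly below $S$. The pieces are edge-disjoint, so at most two of them share an edge with $S$ without lying in $S$. Hence the list splits into $O(1)$ runs, each of one of three types:

- all positions are strictly below $S$;
- all positions are outside both intervals;
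- every transposition crosses $e$ or has a position on $S$.

Runs of the third type have total length $F_e+O(\theta)$. The span of a batch contained in a run of another type has no edge in $S$. ∎

A *window* is a subtree of $T_R$ with at most $2\theta$ pebbles on its non-top vertices. These are the *pebbles of the window*.

**Proposition 6.2.** A batch with span $Y$ can be performed by permuting the pebbles of $O(1+|Y|/\theta)$ windows contained in $Y$. Consecutive windows intersect, and each stretch shares an edge with $O(1)$ of them.

*Proof.* Associate each pebble with the edge above its position. Cut an Euler tour of $Y$ into segments that have exactly $\theta$ distinct pebbles each, except that the last may have fewer. Two consecutive segments form a window.

Going from the last segment to the first, use each window to move the pebbles of the batch that it contains into its earlier segment. All of them end in the first segment. Permute them there, and undo the preceding permutations. The tour traverses each edge twice, which gives the stated bounds. ∎

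### 6.2 Permuting a window

**Proposition 6.3.** Let $W$ be a window contained in the span of the misplaced positions. Suppose that the cloud has been advanced along $T_R$ to its top $y$. Then the pebbles of $W$ can be permuted arbitrarily with
$$\tilde O(\theta^2+\theta|W|+\theta|S|)$$
moves, plus $\tilde O(B)$ if $y$ is a non-junction vertex of a heavy lane. Here $S$ is empty if $y$ is a junction, and is otherwise a stretch containing $y$.

*Proof.* Advancing to $y$ has not moved the pebbles of $W$.

If $y$ is a junction, apply Proposition 3.1 with the cloud as $Z_1$ and $W$ as $Z_2$.

Suppose that $y$ is inside a light lane. By Proposition 5.1(4), this lane is not an entry. By the choice of $r$ in Case C, its top is a junction $u$. Withdraw the cloud to $u$, and take as $Z_2$ the union of $W$ and the path from $u$ to $y$. By Proposition 5.1, parts (2) and (3), $Z_2$ has fewer than $D$ pebbles. So Proposition 3.1 applies again.

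Now let $y$ lie in a heavy lane, contained in a corridor $C$. Let $u$ be the end of $C$ above $y$, and let $v$ be its other endpoint. Let $q\le2\theta$ be the number of pebbles of $W$ on or below $v$. We count these as having rank $0$ from $v$. There are two ways to apply Proposition 3.2.

*From $v$.* Shift from those $q$ pebbles to the $q$ nearest vertices of the cloud. If $q>0$, these vertices lie in $C$, because the lane has more than $7\theta$ pebbles. The pebbles of $W$ are now consecutive pebbles of $C$. Their largest rank from $v$ has grown by $q$, and the $q$ vacated vertices join the supply. So this method works if their ranks were less than $|N|+t$.

*From $u$.* Withdraw the cloud to $u$, and shift from those $q$ pebbles through $C$ to the cloud. The pebbles of $W$ are again consecutive pebbles of $C$, and the number of pebbles in $C$ is unchanged. Add the rest of the cloud to the supply at $u$. By equation (3) and Proposition 5.1(2), it now satisfies
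$$|N|+t\ge a_u+D-7\theta. \tag{4}$$

Proposition 3.2 also requires more holes than there are pebbles in $W$. If $t=0$, this follows from the rank condition. If $t>0$, then $\Lambda\le B/\theta$, and the holes of the cloud can be brought around the cycle to either end at cost $O(B)$.

We choose between the two methods as follows.

- In an entry, work from $v$. Proposition 5.1(4) gives the rank condition.
- In a dead end at $u$, work from $u$. The ranks are at most $d+D-50\theta$ and $d\le a_u$, so (4) suffices.
- In an open corridor, work from $v$ if all ranks from $v$ are at most $a_v-10\theta$. The supply there has $|N|+t\ge a_v-5\theta$. Otherwise, the ranks from $u$ are at most
$$(o+4\theta)-(a_v-10\theta)+2\theta\le a_u+26\theta,$$
and (4) suffices.

It remains to check the corridors that meet $P$ in Case C. If $r$ lies in a deep dead end, the evacuation has reduced its depth by at least $99\theta$, and we work from its junction. If $P$ meets the other dead end of the same closed corridor, neither the ranks nor the edge of our end are affected.

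Finally, let $C$ be open and meet $P$. Suppose that $x$ of its vertices were evacuated. They lie between $W$ and one end $w$. In the rule above, count them as occupied. Working from the other end is unaffected. When we work from $w$, the true ranks after the evacuation were lower by $x$. There are two cases.

- *The root $r$ is not in the lane of $W$.* Then $w=v$, and marked holes may have left $C$ through $e_w$. Each has brought in at most one pebble or taken away one hole of the supply. Apart from reserved holes, which are already counted, there are at most $x$ of them. So the rank condition still holds.
- *The root $r$ is the top of that lane.* Then $w=u$. Withdraw the cloud to $r$. At least $D-x-\theta$ marked holes started on or behind $u$. Since the last gathering in Case C only exchanged names, we may gather these at $u$ instead. Together with the gain of $x$ ranks, this replaces the cloud in (4) with a loss of at most $\theta$. That still suffices.

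We now bound the cost in Proposition 3.2. Let $a$ be the reach of the chosen end. We always have $j\le a+O(\theta)$. Since $a^2\le2B$, equation (2) gives $j^2=O(B)$ and $j\theta=O(B)$. The holes used have total distance $O(B+\theta|W|)$, and $t\Lambda\le B$.

By Definition 3.3, an original position of rank at most $a-\theta$ is within distance $B/\theta$ of the end. So $y$ and all vertices of $W\cap C$ are within distance $B/\theta+|S|$ of the end, for a suitable stretch $S$ around $y$. All but $O(\theta)$ of the first $j$ pebbles occupy original positions of rank at most $a$. Therefore
$$\sum_{i\le j}\delta_i+\theta\delta_j=O(B+\theta|S|).$$
The withdrawal and the $q$ shifts cost $O(B+\theta|S|+\theta|W|)$. Conjugation completes the proof. ∎

### 6.3 The complete procedure

*Cloud procedure for* PMG

1. Bring the pebbles onto $U$, and apply the Walls procedure.
2. Prepare the regions in turn, as in Section 5.
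3. In each prepared region, perform the levels of Proposition 6.1 in order. Within a level, take the batches in preorder of the tops of their spans. Perform each batch by Propositions 6.2 and 6.3.
4. Undo each preparation once its regions are solved.

**Theorem 6.4.** Under assumption (1), a solution of length
$$\tilde O\big(M+\min\{nc,\ (nM)^{2/3}\}\big),\qquad M=\max\{\mathrm{OPT},n\},$$
can be computed in polynomial time.

*Proof.* By Proposition 4.1 and conjugation, the procedure brings every pebble to its target. Steps 1, 2 and 4 cost $\tilde O(X+\theta n)$.

Consider one level in a region $R$. Let $n_R$ count the vertices of $R$ and of its adjacent closed corridors, except that $n_R=n$ in Case C. Then $n_R\ge\theta$ and $\sum_Rn_R=O(n)$.

By Propositions 6.1 and 6.2, an edge $e$ belongs to $O(1+F_e/\theta)$ of the sets $W$ and $S$ in Proposition 6.3. We put $F_e=0$ outside $T_R$. The bound also covers stretches that extend beyond their lane: they can do so only within $O(\theta)$ pebbles of a leaf or of the root, where the flow is $O(\theta)$.

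The number of windows is $O(n_R/\theta+\sum_eF_e/\theta^2)$. The cloud travels along one tour of $T_R$ and through the windows. Apart from the terms $\tilde O(B)$, the level therefore costs
$$\tilde O\Big(\theta n_R+\sum_eF_e\Big)=\tilde O\Big(\theta n_R+\sum_{e\in R}F^0_e\Big).$$
Over all levels and regions, this is $\tilde O(\theta n+X)$.

To count the terms $\tilde O(B)$, consider the part of each heavy lane that lies in the span of the misplaced positions. Cut it into stretches with between $\theta$ and $2\theta$ pebbles. A part with fewer than $\theta$ pebbles has flow $O(\theta)$, and is kept as a single stretch. By Proposition 4.1(3), there are $\tilde O(X/\theta^2)$ stretches in total.

In one level, a stretch meets $O(1+\min_eF^0_e/\theta)$ windows, where the minimum is over its edges. Each full stretch has $\Omega(\theta)$ edges, and $\sum_eF^0_e=\tilde O(X)$. So $\tilde O(X/\theta^2)$ windows pay the additional term. By (2), their total cost is $\tilde O(X^2/\theta^2)=\tilde O(\theta n)$.

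The solution thus has length $\tilde O(X+\theta n)$, which is the stated bound. Since $\mathrm{OPT}=O(n^3)$, we can try $O(\log n)$ powers of two for $X$. We discard runs in which a step fails, and return the shortest solution found. Every step takes polynomial time. ∎

## 7 Hardness of approximation

We now show that the exponents in Theorem 6.4 cannot be improved.

### 7.1 Construction

Take an instance of Vertex Cover with vertices $1,\dots,\nu$, with $\mu\ge1$ edges, and with bound $k\le\nu$. Let $j\ge r\ge20\nu$ be multiples of $6$. Set
$$\Delta=rj,\qquad L=(k+2)j,\qquad J=r(\mu+1)+1 .$$
The graph $G$ is the subgraph of the square grid induced by the following vertices.

- **Columns.** For $a=1,\dots,2J$, take the segment $x=aL$, $0\le y\le(\nu+1)\Delta$. Columns $2\sigma-1$ and $2\sigma$ form *stage* $\sigma$.
- **Connectors.** Join the two columns of each stage along both the top and the bottom row. Join stages $\sigma$ and $\sigma+1$ along the top row if $\sigma$ is odd, and along the bottom row otherwise. Extend the bottom row to $x=2JL+12$ on the right and to $x=-r\Delta-\kappa L$ on the left.
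- **Rails.** For every $i\le\nu$, join columns $a$ and $a+1$ along the row $y=i\Delta+(a\bmod2)$. This is a *rail of level $i$*.
- **Pockets.** Attach a leaf to the right of each column vertex with $y\equiv3\pmod6$. Attach a leaf on the outer side of each connector vertex with $x\equiv3\pmod6$.
- **Gates.** Assign the $\mu$ edges cyclically to the stages, and the two endpoints of an edge to the two columns of its stage. In a column assigned to $i$, remove the pockets with $i\Delta+3<y<i\Delta+3+j$. This creates a corridor of length $j$, a *gate of level $i$*.

The graph has maximum degree three, $c=L$, and $r^2j\le n=O(\nu^3r^2j)$.

A pebble $p$ starts in the pocket $(L+3,-1)$, and a pebble $p'$ in the pocket $(2JL+9,-1)$. The holes are the $kj+8$ other vertices nearest to $p$, together with all vertices with $x\le-r\Delta$. We call the latter *remote*. They ensure that (1) holds. The target configuration exchanges $p$ and $p'$ and fixes every other pebble.

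### 7.2 Analysis

**Proposition 7.1.** If there is a vertex cover of size $k$, then $\mathrm{OPT}=O(\nu^4rj^2)$.

*Proof.* Route $p$ along connectors and along columns assigned to cover vertices, hopping from one pocket to the next. A hop needs a free path of at most $9$ vertices, or of $j+3$ vertices at a gate. Here the vertex of $p$ counts as free.

We use $kj+9$ markers, which may share vertices. They start on the free vertices that are not remote. Nine markers accompany $p$. Each cover vertex $i$ has $j$ markers, which travel along the rails of level $i$ and cover its gates when needed. The markers travel a total distance of
$$O\big(n+kj(\nu\Delta+JL)\big)=O(\nu^4rj^2).$$

The holes follow the markers lazily, as in server problems [9]. Keep a matching between the markers and the free vertices that are not remote. When markers cover the next hop, match each free vertex of the hop with the marker on it. By the triangle inequality, this need not increase the length of the matching. For each occupied vertex of the hop, shift along a shortest path to the hole matched with its marker. The matching shortens by the cost of the shift. These shifts do not move $p$ or $p'$, which are on leaves.

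In this way we bring $p$ to the pocket $(2JL+3,-1)$ and free the bottom row from $x=2JL+2$ to $x=2JL+9$. We then exchange $p$ and $p'$ with $O(1)$ moves and conclude by conjugation. ∎

**Proposition 7.2.** If there is no vertex cover of size $k$, then $\mathrm{OPT}>r^2j^2/(16(k+1))$.

*Proof.* The rows with $|y-i\Delta|\le\Delta/2$ induce a tree, which we call *band $i$*. Define
$$\varphi_i(x,y)=\min\big\{1,\ \max\{0,\ 2-4|y-i\Delta|/\Delta\}\big\},$$
and let $\Phi_i$ be the sum of $\varphi_i$ over the holes. The functions $\varphi_i$ have disjoint supports. They vanish on the boundary rows of the bands, and $\varphi_i=1$ on the gates and rails of level $i$. One move changes $\Phi_i$ by at most $4/\Delta$.

Suppose that $p$ traverses a gate or rail of level $i$ and length $\ell$ during an interval of $\tau$ moves. We claim that, at the beginning of the interval,
$$\Phi_i\ge\ell-1-4\tau/\Delta. \tag{5}$$
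Follow $p$ from its last departure from the first vertex of the corridor until it reaches the penultimate vertex. Let $\Psi$ be the sum of $\varphi_i$ over the holes in the component of band $i$ ahead of $p$. A forward step of $p$ decreases $\Psi$ by one, and a backward step increases it by one. Any other move changes it by at most $4/\Delta$. Since $0\le\Psi\le\Phi_i$, inequality (5) follows.

Now suppose that a solution has at most $rj\Delta/(16(k+1))$ moves. A remote hole needs at least $r\Delta$ moves to reach a band. Hence, at all times,
$$\sum_i\Phi_i\le kj+8+j/16. \tag{6}$$

Cut the solution at the first arrivals of $p$ on a column of the stages $1,\ 1+(\mu+1),\dots,J$. Among the $r$ intervals between these times, one has $4\tau/\Delta\le j/(4(k+1))$.

In this interval $p$ traverses no rail, since (5) with $\ell=L$ would contradict (6). So it traverses a gate in each of $\mu$ consecutive stages. The levels of these gates form a vertex cover, so there are at least $k+1$ of them. Adding (5) over these levels gives
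$$\sum_i\Phi_i\ge(k+1)(j-1)-j/4.$$
Since $j\ge20\nu$, this contradicts (6). ∎

**Theorem 7.3.** Fix $\alpha\in[1,2)$ and a sufficiently small $\varepsilon>0$. It is NP-hard to distinguish
$$\mathrm{OPT}\le n^{\alpha+\varepsilon}\qquad\text{from}\qquad \mathrm{OPT}\ge n^{2(1+\alpha)/3-\varepsilon}.$$
This holds for instances satisfying (1), on induced grid graphs of maximum degree three, in which only two pebbles are not on their targets.

*Proof.* Let $\beta=(2\alpha-1)/(2-\alpha)\ge1$. Take $r=24\nu^\gamma$ for a large constant integer $\gamma$, and $j=6\lceil r^\beta\rceil$. Up to factors that are fixed powers of $\nu$, we have $n=r^{2+\beta}$, and the bounds of Propositions 7.1 and 7.2 are $r^{1+2\beta}$ and $r^{2+2\beta}$. Finally,
$$\frac{1+2\beta}{2+\beta}=\alpha,\qquad \frac{2+2\beta}{2+\beta}=\frac{2(1+\alpha)}3 .$$
For large $\gamma$, the powers of $\nu$ are absorbed by $n^\varepsilon$. ∎

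In particular, unless P = NP, no polynomial-time algorithm guarantees $O(M+(nM)^{2/3-\varepsilon})$ moves under assumption (1), for any $\varepsilon>0$.

## 8 Conclusion

For graphs with at least $\kappa c$ holes, we determined the exponent of the solution length that can be guaranteed in polynomial time, assuming P ≠ NP. With $M=\max\{\mathrm{OPT},n\}$, the Cloud procedure uses $\tilde O(M+(nM)^{2/3})$ moves, and Theorem 7.3 matches this bound at every scale between $n$ and $n^2$. The result is theoretical: the constants are large, and we have not implemented the procedure.

Two cases remain open. When $\mathrm{OPT}$ is much smaller than $n$, we obtain only the bound $\tilde O(n\min\{c,n^{1/3}\})$, since the cloud may tour the whole graph. When (1) fails, and especially with one or two holes, pebbles may have to cross corridors by rotating cycles. One rotation can then serve many corridors at once, and an algorithm for this case would need to exploit that sharing.

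## References

[1] N. Alon, F. R. K. Chung, R. L. Graham. Routing permutations on graphs via matchings. *SIAM J. Discrete Math.* 7, 1994.

[2] N. Alon, M. Tarsi. Covering multigraphs by simple circuits. *SIAM J. Algebraic Discrete Methods* 6, 1985.

[3] S. Ardizzoni, I. Saccani, L. Consolini, M. Locatelli, B. Nebel. An algorithm with improved complexity for pebble motion/multi-agent path finding on trees. *J. Artificial Intelligence Research* 79, 2024. arXiv:2307.12770.

[4] C. Chekuri, M. T. Hajiaghayi, G. Kortsarz, M. R. Salavatipour. Approximation algorithms for nonuniform buy-at-bulk network design. *SIAM J. Comput.* 39, 2010.

[5] M. Elkin, Y. Emek, D. A. Spielman, S.-H. Teng. Lower-stretch spanning trees. *SIAM J. Comput.* 38, 2008.

[6] T. Geft. Hardness of multi-agent path finding on trees: a unified approach. *ESA*, 2026. arXiv:2606.06686.

[7] T. Geft, D. Halperin. Refined hardness of distance-optimal multi-agent path finding. *AAMAS*, 2022. arXiv:2203.07416.

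[8] D. Kornhauser, G. Miller, P. Spirakis. Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. *FOCS*, 1984.

[9] M. S. Manasse, L. A. McGeoch, D. D. Sleator. Competitive algorithms for server problems. *J. Algorithms* 11, 1990.

[10] T. Nakamigawa, T. Sakuma. A structural characterization of cubic complexity in pebble motion. arXiv:2503.20550.

[11] C. H. Papadimitriou, P. Raghavan, M. Sudan, H. Tamaki. Motion planning on a graph. *FOCS*, 1994.

[12] D. Ratner, M. Warmuth. The $(n^2-1)$-puzzle and related relocation problems. *J. Symbolic Computation* 10, 1990.
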